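# Optimal Multi-Unit Auctions for Value Maximizing Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the revenue-optimal way to sell $K$ identical units to value-maximizing buyers whose return-on-investment (RoI) constraints must hold in every outcome. Each buyer privately knows a vector of diminishing marginal values, a target RoI and a budget. The number of buyers is arbitrary, and the priors need only be independent across buyers and have finite means.

We start from the universally feasible bids of Golrezaei and Sahoo, which meet a buyer's constraints against all competing bids. We show that universal feasibility gives this multi-dimensional design problem a solution as explicit as Myerson's. Replace each marginal value by its isotonic regression on the pointwise order of valuation curves, award the units to the $K$ highest resulting scores, and charge each buyer her reported value. This auction is deterministic, and truthful reporting is dominant among universally feasible reports. No mechanism earns more in any Bayesian equilibrium that is robust to the buyers' attitudes to risk.

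For linear values with private budgets, the auction is also optimal among truthful-in-expectation mechanisms. Without universal feasibility, finding the optimal deterministic truthful auction is NP-hard, even with two buyers. The exact solution extends to polymatroid constraints, and an approximate one to complementarities and private demand limits.

## 1 Introduction

Treasury securities and emission permits are sold in multi-unit auctions, in which each buyer may want many units and values them at a diminishing rate. Golrezaei and Sahoo (2024) model the buyers in these markets as *value maximizers*, who seek as much value as possible subject to an RoI constraint in each auction. They call a bid *universally feasible* (UF) if it meets this constraint whatever the competitors submit. In the uniform price auction, they show that the best UF bids lie on the buyer's average valuation curve, which offers an explanation for the truthful bidding observed in practice.

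Their analysis takes the auction format as given. The long debate over these markets, however, concerns which format to use. We therefore ask the seller's question: *if buyers behave in this way, which auction is optimal?*

**Multi-Dimensional Types.** For quasilinear buyers, the optimal auction is known when each buyer has one private parameter (Myerson, 1981; Maskin and Riley, 1989). When every marginal value is private, no comparable general solution is known. Even the one-buyer problem is equivalent to a symmetric multi-good monopoly problem (Bikhchandani and Mishra, 2023). For value maximizers, the exact solutions we know of require either one private parameter per buyer or a single buyer.

**Universal Feasibility as a Design Tool.** Suppose each winner pays the value she reported for the quantity she wins. A buyer who overstates her value for some quantity violates her constraint whenever she wins that quantity. A UF report can therefore only understate her valuation curve. The seller faces just one incentive constraint: a pointwise higher curve must not win fewer units. We solve the resulting optimization problem exactly.

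### 1.1 Our Contributions

**The Optimal Auction.** Let $V(q)$ be the most that a buyer can feasibly pay for $q$ units, and let $v_q=V(q)-V(q-1)$. Let $\psi_q(V)$ be the least-squares approximation of $v_q$, under the buyer's prior, by a nondecreasing function of the whole curve $V$. We call $\psi_q$ her *ironed marginal value*. Our main result, proved in Section 4, is the following.

**Theorem 1.1 (Informal: The Optimal Auction).** *For any number of buyers and any independent priors, the optimal expected revenue is*
$$\mathbb E\big[\text{sum of the } K \text{ largest ironed marginal values}\big].$$
*It is attained by awarding the units to these $K$ values and charging each buyer her reported value. Truthful reporting is dominant among UF reports.*

No regularity condition is needed. A buyer's scores do not depend on the supply, the number of competitors or their priors. For priors with finite support, the scores can be computed in polynomial time.

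The upper bound covers all mechanisms, including randomized ones, in all *ordinal* Bayesian equilibria. In particular, it covers every deterministic dominant-strategy mechanism and every lottery over such mechanisms. It does not cover equilibria that rely on a particular attitude to risk (Remark 1). Buyers need not be assumed to bid cautiously: at an arbitrarily small loss of revenue, the truth becomes their unique best report.

**Private Values, Targets and Budgets.** In Section 5 we specialize to linear values, the usual model in autobidding.

**Theorem 1.2 (Informal: Linear Values).** *With linear values, the same auction is optimal among all truthful-in-expectation mechanisms. If budgets bind and are independent of values and targets, a buyer's $q$th score is her RoI-adjusted value, capped at an explicit threshold that depends on $q$ and her budget.*

We also show that, in symmetric markets satisfying a support condition, ranking bids by average value is optimal only if valuations are homogeneous across units.

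**Dropping Universal Feasibility.** The usual definition of truthfulness also guards against lies that are feasible only for particular competing bids. Section 6 shows that this changes the problem.

**Theorem 1.3 (Informal: Hardness).** *Under the usual definition, finding the optimal deterministic truthful auction is NP-hard, even for two buyers of whom one has a known valuation.*

**Beyond Identical Units.** In Section 7 we show that the same scores are optimal under any polymatroid constraint. With complementarities and private demand limits, a variant earns a $1-(M-1)/K$ fraction of the optimum, where $M$ is the most that one buyer can win.

### 1.2 Key Technical Challenges

The efficient allocation is not monotone, because raising $V(q-1)$ lowers $v_q$. Curves are only partially ordered, so Myerson's ironing by convex hulls is unavailable. The problem also has two further constraints: a buyer can win unit $q+1$ only if she wins unit $q$, and all buyers share one supply.

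We iron each unit separately and show that this loses nothing. First, isotonic regression preserves order, so diminishing marginal values give diminishing scores. Second, when the highest scores win, whether a buyer wins her $q$th unit depends on her report only through her $q$th score. This is the condition under which ironing preserves expected revenue, and it holds for all units and buyers at once. Since a buyer can report a curve outside the support of her prior, we construct scores that are monotone and ordered at every curve.

### 1.3 Related Work

**Value Maximizers and RoI Constraints.** Wilkens et al. (2016) study truthful mechanisms for value maximizers. Balseiro et al. (2021) derive optimal mechanisms under several information structures. Balseiro et al. (2022) treat private targets with public values and budgets, and Balseiro et al. (2024) treat one buyer with a private value and target. These three papers impose the RoI constraint in expectation, so their models are not special cases of ours.

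Xing et al. (2023) characterize truthfulness for public values with private budgets and targets. In that setting, Liu et al. (2026) obtain half of the first-best revenue. With all parameters private, Lu et al. (2023) obtain a prior-free $1/52$ fraction for a divisible good with linear values. Zhuang et al. (2026) study single-item auctions for quasilinear buyers with RoI constraints, and Berzack et al. (2026) extend Myerson's one-dimensional theory to constrained buyers. To our knowledge, no exact optimum was known for several value maximizers with private valuation curves.

**Verification and Evidence.** Models in which types can only be understated go back to Green and Laffont (1986). They arise with budgets in Che and Gale (2000), and Fotakis et al. (2017) study a related form of verification in combinatorial auctions. We borrow the use of a rare payment to deter overstatement from Bhattacharya et al. (2010).

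The work closest to ours in method is on evidence games (Hart et al., 2017; Ben-Porath et al., 2019). Ben-Porath et al. show that optimal mechanisms are deterministic and robust when each agent's type enters the principal's payoff through one scalar. Our seller has a different value for each unit it sells to a buyer. The new step is the exact decomposition across units.

**Ironing and Multi-Dimensional Design.** Isotonic regression and its order-preserving property are classical (Brunk, 1965; Robertson et al., 1988). We claim no novelty for Lemma 2, and prove it because we need a version that holds at every point. Bedard et al. (2023) apply multivariate ironing to principal-agent problems. For quasilinear buyers, Cai et al. (2012) obtain optimal auctions as lotteries over virtual welfare maximizers, using one linear program for the whole market. Our scores are deterministic and are computed separately for each buyer.

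## 2 Model

### 2.1 Value Maximizing Bidders

There are $n$ bidders and $K$ identical units. Each bidder can receive at most $M\le K$ units, where $M$ is public. A bidder privately knows marginal values $u_1\ge\dots\ge u_M>0$, a target RoI $\gamma\ge0$ and a budget $B\in[0,\infty]$. Receiving $x$ units for a payment $P\ge 0$ is *feasible* for her if
$$P\le V(x):=\min\Big\{B,\ \frac{u_1+\dots+u_x}{1+\gamma}\Big\}.$$
Among feasible outcomes, she prefers those with more units, whatever the payment. We therefore take the *curve* $V$ as her type, and write
$$v_q=V(q)-V(q-1),\qquad w_q=V(q)/q .$$

Let $\mathcal V\subset\mathbb R^M$ be the closed set of concave nondecreasing curves with $V(0)=0$. We write $V'\le V$ if $V'(q)\le V(q)$ for all $q$. Bidder $i$'s curve is drawn from a prior $\mu_i$ on a Borel set $\Theta_i\subseteq\mathcal V$, with $\mathbb E[V_i(M)]<\infty$. Curves are independent across bidders. A bidder's own values, target and budget may be correlated arbitrarily.

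### 2.2 Mechanisms and Universal Feasibility

A mechanism collects a message from each bidder and chooses, possibly at random, quantities $x_i\in\{0,\dots,M\}$ with $\sum_i x_i\le K$ and payments $P_i\ge0$. Strategies may be mixed, and all maps are measurable.

**Definition 1 (Feasible Messages).** A message is *universally feasible* for a curve $V$ if it gives $P_i\le V(x_i)$ in every outcome, whatever the other participants do. It is *almost surely feasible* if this holds with probability one against the others' strategies.

The next definition adapts that of d'Aspremont and Peleg (1988). It can be read with either notion of feasibility.

**Definition 2 (Ordinal Equilibrium).** A strategy profile is an *ordinal equilibrium* if every type uses only feasible messages and, for every $q$, no feasible message gives her a higher probability of winning at least $q$ units.

Equivalently, each type plays a best response for every increasing utility function of quantity. Let $\mathrm{OPT}$ be the supremum of expected revenue over all mechanisms and ordinal equilibria. We will see that it is the same under both readings.

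A deterministic direct mechanism is *ex post truthful* if, for all reports of the others, the true report gives a feasible outcome and no report gives a feasible outcome with more units. This is the usual notion of truthfulness for value maximizers. Truthful reporting is an ordinal equilibrium of every such mechanism and of every lottery over them.

## 3 Characterizing Universally Feasible Reports

**Definition 3 (Scoring Auction).** A *scoring rule* consists of nondecreasing Borel functions $s_1\ge\dots\ge s_M\ge0$ on $\mathcal V$. A *scoring auction* has one such rule for each bidder. Bidder $i$ reports a curve $\hat V_i$, which generates the bids $s_{i,1}(\hat V_i),\dots,s_{i,M}(\hat V_i)$. The $K$ highest bids win, with ties broken by lower bidder index and then by lower unit index. A bidder who wins $x_i$ units pays $\hat V_i(x_i)$.

Golrezaei and Sahoo require feasibility against arbitrary competing bids. To match this, we let bidders abstain and let the seller withhold units without notice, as a confidential reserve would. Revenue is computed with nothing withheld. Part (c) of Theorem 3.1 does not use this convention.

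**Lemma 1 (Threshold Property).** *Given the supply and the competing bids, $\mathbf 1\{x_i\ge q\}$ is a nondecreasing function of $s_{i,q}(\hat V_i)$ alone.*

*Proof.* Exactly $q-1$ of the bidder's own bids rank above her $q$th bid. With supply $K'$, that bid wins if and only if at most $K'-q$ competing bids rank above it. The number of such bids is a nonincreasing function of its score. ∎

For $\varepsilon\in(0,1)$, the *$\varepsilon$-audited auction* runs the scoring auction with probability $1-\varepsilon$. Otherwise it draws $(i,q)$ uniformly from $[n]\times[M]$ and a threshold $\tau$ from the exponential distribution. It then sells $q$ units to bidder $i$ for $\hat V_i(q)$ if $\hat V_i(q)\ge\tau$, and sells nothing else.

**Theorem 3.1.** *Consider a bidder with curve $V$ in a scoring auction.*

*(a) A report $\hat V$ is UF if and only if $\hat V\le V$.*

*(b) Against any competing bids, reporting $V$ wins at least as many units as any UF report.*

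*(c) In the audited auction, whatever the others do, every false report either is infeasible with positive probability or wins a quantity that is strictly stochastically dominated by the truthful quantity.*

*Proof.* (a) If $\hat V\le V$, the payment $\hat V(x)$ is always feasible. Suppose instead that $\hat V(q)>V(q)$. If the others abstain and $K-q$ units are withheld, the bidder wins $q$ units and pays more than $V(q)$.

(b) If $\hat V\le V$, then $s_q(\hat V)\le s_q(V)$ for all $q$. Apply Lemma 1.

(c) If $\hat V(q)>V(q)$, the audit sells her $q$ units at an infeasible price with positive probability. Otherwise $\hat V\le V$, and the truth wins at least as many units for every realization of the seller's randomness. It wins strictly more when the audit selects her with $\hat V(q)<\tau\le V(q)$, which has positive probability. ∎

By (c), a bidder in the audited auction reports truthfully even if she breaks ties in favor of lower payments.

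## 4 Characterizing the Optimal Auction

Let $\Omega\subseteq\mathbb R^d$ be closed and ordered coordinatewise, and let $\nu$ be a finite Borel measure on it. A set $U\subseteq\Omega$ is *upper* if it contains every point of $\Omega$ above any of its points.

**Definition 4 (Ironing).** An integrable nondecreasing Borel function $\psi:\Omega\to[0,\infty)$ *irons* an integrable function $f\ge0$ if

- **(I1)** $\int_U f\,d\nu\le\int_U\psi\,d\nu$ for every Borel upper set $U$, and
- **(I2)** $\int f\,h(\psi)\,d\nu=\int\psi\,h(\psi)\,d\nu$ for every bounded Borel function $h$.

These are the optimality conditions of isotonic regression, in a form that does not require second moments. The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 2 (Ordered Ironing).** *Let $f_1\ge\dots\ge f_m\ge0$ be integrable, with $f_1\le g$ for a finite nondecreasing Borel function $g$. There are functions satisfying $g\ge\psi_1\ge\dots\ge\psi_m$ at every point such that $\psi_q$ irons $f_q$ for each $q$.*

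**Lemma 3.** *Let $\psi$ iron $f$. If $a$ is a nondecreasing Borel function with values in $[0,1]$, defined on a Borel set of full measure, then $\int fa\,d\nu\le\int\psi a\,d\nu$.*

Call a scoring rule $\psi_i$ *ironed* if $\psi_{i,q}$ irons $v_q$ under $\mu_i$ for every $q$. Such a rule exists by Lemma 2, applied with $\Omega=\mathcal V$, $f_q=v_q$ and $g=v_1$. Since $v_1=V(1)$ is nondecreasing and irons itself, we may take $\psi_{i,1}=v_1$. Let $\mathrm{Top}_k$ denote the sum of the $k$ largest scores $\psi_{i,q}(V_i)$, or of all of them if there are fewer than $k$.

**Theorem 4.1 (The Optimal Auction).** *For any independent priors and any ironed scoring rules,*
$$\mathrm{OPT}=\mathbb E[\mathrm{Top}_K].$$
*Under truthful reporting, the ironed scoring auction earns exactly $\mathrm{OPT}$, and its $\varepsilon$-audited version earns at least $(1-\varepsilon)\mathrm{OPT}$.*

**Example 1.** Let $M=2$, and let $v_1\ge v_2$ be two independent standard exponential variables in sorted order. Given $V(2)=s$, the value $v_2$ is uniform on $[0,s/2]$, so $\psi_2=V(2)/4$ satisfies (I2). On this slice, an upper set contains the curves with the largest $V(1)$, and hence the smallest $v_2$. Thus (I1) holds too. The optimal auction ranks the bids $(w_1,\,w_2/2)$, whereas the uniform price auction ranks $(w_1,w_2)$.

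### 4.1 Proof of Theorem 4.1: The Optimal Auction

**Upper Bound.** Fix a mechanism and an ordinal equilibrium, under either notion of feasibility. For $V\in\Theta_i$, let $a_{i,q}(V)$ be the probability that bidder $i$ wins at least $q$ units when her curve is $V$.

Suppose $V'\le V$ both lie in $\Theta_i$. By independence, the two types face the same distribution of competing messages. Every message used by $V'$ is therefore feasible for $V$, and Definition 2 gives $a_{i,q}(V')\le a_{i,q}(V)$. Thus $a_{i,q}$ is nondecreasing on $\Theta_i$, and
$$
\begin{aligned}
\mathbb E\Big[\sum_iP_i\Big]
&\overset{(a)}{\le}\sum_i\mathbb E[V_i(x_i)]
=\sum_{i,q}\mathbb E\big[v_{i,q}\,a_{i,q}(V_i)\big]\\
&\overset{(b)}{\le}\sum_{i,q}\mathbb E\big[\psi_{i,q}(V_i)\,a_{i,q}(V_i)\big]
=\mathbb E\Big[\sum_i\sum_{q\le x_i}\psi_{i,q}(V_i)\Big]
\overset{(c)}{\le}\mathbb E[\mathrm{Top}_K].
\end{aligned}\tag{1}
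$$
Here (a) is feasibility and (b) is Lemma 3. Step (c) holds because scores are nonnegative and at most $K$ units are sold.

**Attainment.** By Theorem 3.1, truthful reporting in the ironed auction is an ordinal equilibrium under the UF reading. Each bidder pays $V_i(x_i)$, so (a) is an equality. The highest scores win, so (c) is an equality.

For (b), average Lemma 1 over the other bidders' curves. By independence, this gives
$$a_{i,q}(V)=h_{i,q}\big(\psi_{i,q}(V)\big)$$
for a nondecreasing function $h_{i,q}$ with values in $[0,1]$. By (I2), step (b) is an equality term by term.

By Theorem 3.1(c), truthful reporting in the audited auction is an ordinal equilibrium under both readings. Its revenue is at least $(1-\varepsilon)\mathbb E[\mathrm{Top}_K]$. Letting $\varepsilon\to0$ shows that both readings give the same value of $\mathrm{OPT}$. ∎

The chain (1) also shows that the ironed auction maximizes the expectation of $\sum_iV_i(x_i)$ over all ordinal equilibria. This quantity is the liquid welfare of Dobzinski and Paes Leme (2014).

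**Remark 1 (Scope).** A seller who knows the bidders' attitudes to risk can sometimes earn more. Let $K=M=2$ and $V_2(q)=q/2$. Let bidder 1's curve be $(1,2)$ or $(2,2+\delta)$ with equal probability, where $0<\delta<1$. Then $\mathrm{OPT}=2+\delta/2$.

Now suppose bidder 1 is known to maximize $\mathbb E[V_1(x_1)]$. Offer her either one unit at price $2$, or a lottery that sells two units at total price $2$ with probability $2/(2+\delta)$. Sell the remaining units to bidder 2. In equilibrium the high type takes the single unit, and revenue tends to $9/4$ as $\delta\to0$.

## 5 Identifying the Optimal Scores

### 5.1 Priors with Finite Support

**Theorem 5.1.** *If each prior is given as a list of rational curves and probabilities, the optimal auction can be computed and run in polynomial time.*

*Proof.* Fix a bidder and a unit $q$. Let $\psi$ iron $v_q$, and let $y$ be any nondecreasing function on the support. By (I2), $v_q-\psi$ is orthogonal to $\psi$ and to constants. After an affine rescaling of $y$, Lemma 3 gives $\mathbb E[(v_q-\psi)y]\le0$. Hence
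$$\mathbb E(v_q-y)^2\ge\mathbb E(v_q-\psi)^2+\mathbb E(\psi-y)^2 .$$
On the support, $\psi$ is therefore the unique nondecreasing least-squares fit to $v_q$. Finding this fit is a convex quadratic program, which is solvable in polynomial time (Kozlov et al., 1979). By Lemma 2 and uniqueness, the fits are nonincreasing in $q$.

For a curve outside the support, use the largest $q$th score of any support curve below it, or zero if there is none. This gives an ironed scoring rule. ∎

### 5.2 Private Values, Targets and Budgets

Suppose $u_1=\dots=u_M$, so that $V(q)=\min\{B,cq\}$ with $c=u_1/(1+\gamma)$. A randomized direct mechanism is *truthful in expectation* if, for all reports of the others, the true report is almost surely feasible and maximizes expected value among almost surely feasible reports.

**Theorem 5.2 (Linear Values).**

*(a) With linear values, no truthful-in-expectation mechanism earns more than the ironed auction.*

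*(b) Suppose a bidder's $c$ and $B$ are independent and $B\le Mc$ almost surely. Let $\tau_q(b)$ be the least $t\ge0$ such that*
$$\mathbb E[\min\{c,t\}]=\mathbb E\big[\min\{b,qc\}-\min\{b,(q-1)c\}\big].\tag{2}$$
*Then $\psi_q(V)=\min\{V(1),\tau_q(V(M))\}$ is an ironed scoring rule, and it equals $\min\{c,\tau_q(B)\}$ almost surely.*

The proof is in Appendix A.3. The cap in (b) resembles the target clipping of Balseiro et al. (2022). Here it varies with the unit and with a private budget.

### 5.3 When Is Ranking by Average Value Optimal?

The averages $w_1\ge\dots\ge w_M$ form a scoring rule. It gives the allocation of the uniform price auction under the $M$-step UF bids of Golrezaei and Sahoo, with the largest feasible payments.

**Theorem 5.3.** *Let $n\ge2$ and $M=K$. Suppose the bidders share a prior under which the support of $v_1$ is an interval containing $0$. The scoring auction with scores $w_q$ is optimal if and only if $v_1=\dots=v_M$ almost surely.*

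*Proof.* If the marginal values are equal almost surely, then $w_q$ irons $v_q$ and Theorem 4.1 applies.

Otherwise, (I2) gives $\mathbb E\psi_M=\mathbb Ev_M<\mathbb Ew_M$. So there are $0<s<t$ such that $\psi_M<s$ and $w_M>t$ with positive probability. Since $v_1\ge w_M$, the support condition gives $\Pr[s<v_1<t]>0$.

With positive probability, bidder 1 satisfies the first condition and all other bidders satisfy the second. Bidder 1 then wins every unit, although $\psi_{1,M}<s<v_{2,1}=\psi_{2,1}$. Hence inequality (c) in (1) is strict. ∎

## 6 Dropping Universal Feasibility

An ex post truthful mechanism must deter even those lies that are feasible against just one profile of competing bids. This can reduce revenue.

**Example 2.** Let $K=M=3$ and $V_2(q)=2q$. Bidder 1's curve is $L=(4,8,9)$ or $H=(8,8,8)$ with equal probability. The curves are incomparable, so ironing changes nothing and $\mathrm{OPT}=(10+12)/2=11$.

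In an ex post truthful mechanism, if $L$ receives two units, then $H$ can afford that outcome and must receive at least two. Revenue is then at most $10$. If $L$ receives any other quantity, expected revenue is at most $(9+12)/2=10.5$.

**Theorem 6.1 (Hardness).** *Computing the optimal revenue of an ex post truthful mechanism is NP-hard. This holds with two bidders, no budgets and explicitly listed priors, even when bidder 2's curve is known.*

A lottery over such mechanisms earns no more than the best of them, so the theorem also applies to universally truthful mechanisms. The proof, a reduction from vertex cover, is in Appendix A.4.

## 7 Beyond Identical Units and Diminishing Values

### 7.1 Polymatroid Constraints

Suppose an allocation $x\in\{0,\dots,M\}^n$ is possible if and only if $\sum_{i\in S}x_i\le\rho(S)$ for all $S\subseteq[n]$. Here $\rho$ is a public integer-valued monotone submodular function with $\rho(\emptyset)=0$ and $\rho(\{i\})\ge M$. This covers non-identical items, such as permits of different vintages, when each bidder has a public list of items that are interchangeable for her.

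The *greedy scoring auction* scans the bids in rank order and accepts each bid that keeps the allocation possible. Payments are as before. Withholding supply now means stopping after a given number of acceptances.

**Theorem 7.1.** *Theorem 3.1 holds for greedy scoring auctions. With the ironed scores of Section 4, the greedy auction is optimal, and*
$$\mathrm{OPT}=\mathbb E\Big[\max_{x\text{ possible}}\ \sum_i\sum_{q\le x_i}\psi_{i,q}(V_i)\Big].$$

*Proof.* We use three standard facts (Edmonds, 1970; Schrijver, 2003):

1. The sets of bids whose count vectors are possible are the independent sets of a matroid. This remains true under a cap on their size.
2. The greedy scan finds an independent set of maximum weight when weights are nonnegative.
3. The scan accepts an element if and only if it is not spanned by the elements scanned before it.

Once one of bidder $i$'s bids is rejected, all her later bids are rejected. Hence $x_i\ge q$ exactly when her $q$th bid is accepted. The bids scanned before it are her first $q-1$ bids and an initial segment of the competing bids. This segment depends on her report only through her $q$th score, and it shrinks as that score rises. By fact 3, Lemma 1 still holds.

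The proofs of Theorems 3.1 and 4.1 now apply with the displayed maximum in place of $\mathrm{Top}_K$. Fact 2 gives equality in step (c) of (1). ∎

### 7.2 Complementarities and Private Demand Limits

Return to $K$ identical units, and let a type be a pair $(V,D)$. The curve $V$ is nondecreasing with $V(0)=0$, but need not be concave. The demand limit $D\in[M]$ is private, $V$ is constant from $D$ onward, and the bidder prefers larger values of $\min\{x,D\}$. Accordingly, Definition 2 is imposed only for $q\le D$.

**Theorem 7.2.** *For any independent priors over such types, there is a deterministic auction in which truthful reporting is dominant among UF reports and whose revenue is at least $\big(1-\frac{M-1}{K}\big)\mathrm{OPT}$.*

The auction irons all of a bidder's units jointly. The proof is in Appendix A.5.

## 8 Conclusion and Open Problems

Universal feasibility was introduced to protect a buyer from unknown competitors. It also lets the seller solve a multi-dimensional design problem exactly. The optimal auction still awards units to the highest bids, but it ranks ironed marginal values and gives up the common price.

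Several questions remain open. We do not know the optimum for correlated curves, or for expected-value maximizers with nonlinear values, as in Remark 1. Theorem 7.2 leaves a gap when one buyer can take a large share of the supply. It would also be useful to know how much revenue is lost when each report is limited to a few bid-quantity pairs.

## A Omitted Proofs

### A.1 Proof of Lemma 2

All integrals are with respect to $\nu$. Borel upper sets are closed under countable unions and intersections. Call such a set *optimal* for an integrable function $\varphi$ if it maximizes $\int_U\varphi$ among Borel upper sets.

**Step 1: Optimal sets exist.** Let $d(U)\ge0$ be the gap between the supremum and $\int_U\varphi$. Since
$$d(U\cup U')+d(U\cap U')=d(U)+d(U'),$$
the function $d$ is subadditive under unions. Choose $U_k$ with $d(U_k)\le2^{-k}$. By dominated convergence, $d(\bigcup_{k\ge j}U_k)\le2^{1-j}$, and so $\bigcap_j\bigcup_{k\ge j}U_k$ is optimal.

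**Step 2: Exchange.** Let $\varphi\ge\varphi'$, with $A$ optimal for $\varphi$ and $A'$ optimal for $\varphi'$. Comparing $A'$ with $A\cap A'$ gives $\int_{A'\setminus A}\varphi'\ge0$. Thus $\int_{A'\setminus A}\varphi\ge0$, and $A\cup A'$ is optimal for $\varphi$.

**Step 3: Construction.** For each $q$ and each rational $r>0$, choose $A_{q,r}$ optimal for $f_q-r$. We may assume $A_{q,r}\subseteq\{g>r\}$, because intersecting with this upper set removes only points where $f_q\le r$. Define
$$\psi_q(\omega)=\sup\big(\{0\}\cup\{r:\ \omega\in A_{q',r}\text{ for some }q'\ge q\}\big).$$
These functions are Borel and nondecreasing, and $g\ge\psi_1\ge\dots\ge\psi_m\ge0$ everywhere.

Fix $q$, and write $f=f_q$, $\psi=\psi_q$ and $U_t=\{\psi>t\}$. For rational $r>0$, let $C_r=\bigcup_{q'\ge q,\,r'\ge r}A_{q',r'}$. Add these countably many sets to $A_{q,r}$ one at a time. By Step 2 and dominated convergence, $C_r$ is optimal for $f-r$. As $r$ decreases to $t\ge0$ through rationals above $t$, the sets $C_r$ increase to $U_t$. Passing to the limit in $\int_{C_r}(f-r)\ge\int_U(f-r)$ shows that $U_t$ is optimal for $f-t$.

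**Step 4: Verification.** Let $0\le s<t$, let $L=U_s\setminus U_t$, and let $U$ be a Borel upper set. Compare $U_t$ with $U_t\cup(U\cap U_s)$ for the function $f-t$, and compare $U_s$ with $U_t$ for $f-s$. This gives
$$\int_{U\cap L}f\le t\,\nu(U\cap L),\qquad\int_Lf\ge s\,\nu(L).\tag{3}$$
Comparing $U_0$ with $\Omega$ shows that $f=0$ almost everywhere on $\{\psi=0\}$.

Now sum (3) over consecutive intervals $(s,t]$ of length $\delta$, using $s<\psi\le t$ on each layer $L$. For every $t_0\ge0$, we obtain
$$\int_Uf\le\int_U\psi+\delta\,\nu(\Omega),\qquad\int_{U_{t_0}}\psi\le\int_{U_{t_0}}f+\delta\,\nu(\Omega).$$
The second inequality shows that $\psi$ is integrable. Letting $\delta\to0$ proves (I1), and shows that the measures $f\,d\nu$ and $\psi\,d\nu$ agree on $\Omega$ and on every $U_{t_0}$. These sets form a $\pi$-system generating $\sigma(\psi)$, which proves (I2). ∎

### A.2 Proof of Lemma 3

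Let $\Theta$ be the domain of $a$. Fix $s\in[0,1)$ and put $E=\{\omega\in\Theta:a(\omega)>s\}$. For a compact set $C\subseteq E$, let $U$ consist of the points of $\Omega$ that lie weakly above some point of $C$. Then $U$ is closed and upper, and $C\subseteq U\cap\Theta\subseteq E$.

By inner regularity, $\int_{E\setminus C}(f+\psi)$ can be made arbitrarily small. Applying (I1) to $U$ therefore gives $\int_Ef\le\int_E\psi$. Integrating over $s$ proves the lemma. ∎

### A.3 Proof of Theorem 5.2

**(a)** Let $\bar x_i$ be bidder $i$'s expected quantity at a given profile of curves. Her expected value is proportional to $\bar x_i$, and reporting a lower curve is almost surely feasible. Hence $\bar x_i$ is nondecreasing in $V_i$, and so is
$$z_{i,q}=\min\{1,(\bar x_i-q+1)^+\}.$$
Apply Jensen's inequality to the piecewise linear interpolation of $V_i$. It shows that her expected payment at this profile is at most $\sum_qv_{i,q}z_{i,q}$.

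By independence and Lemma 3, applied for each fixed $V_{-i}$, revenue is at most $\mathbb E[\sum_{i,q}\psi_{i,q}z_{i,q}]$. Since $z_{i,q}\in[0,1]$ and $\sum_{i,q}z_{i,q}=\sum_i\bar x_i\le K$, this is at most $\mathbb E[\mathrm{Top}_K]$.

**(b)** The expression inside the right-hand expectation of (2) equals
$$f(c)=\min\{c,G(c)\},\qquad\text{where } G(c)=(b-(q-1)c)^+ .$$
It is at most $\min\{c,b/q\}$, so by continuity $\tau_q(b)$ exists and is at most $b/q$. It is also nondecreasing in $b$ and nonincreasing in $q$, and hence so is $\tau_q(b)$. Thus $\psi$ is a scoring rule. Almost surely $V(M)=B$ and $V(1)=\min\{B,c\}$, so $\psi_q=\min\{c,\tau_q(B)\}$.

Condition on $B=b$ and write $\tau=\tau_q(b)$. Then $v_q=f(c)$. By (2) and independence, $f-\psi_q$ has mean zero. If $c\le\tau$, then $c\le b/q$ and $f=c=\psi_q$. If $c>\tau$, then $\psi_q$ equals the constant $\tau$. This proves (I2) conditionally on $b$.

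The difference $f-\psi_q$ is nonnegative where $G(c)\ge\tau$ and nonpositive elsewhere. Since $G$ is nonincreasing, the difference is first nonnegative and then nonpositive as $c$ grows. Its mean is zero, so its integral over any upper interval of $c$ is nonpositive. For fixed $b$, an upper set of curves corresponds to such an interval. This proves (I1) conditionally on $b$. Averaging over $b$ completes the proof. ∎

### A.4 Proof of Theorem 6.1

**Construction.** Take a graph with vertex set $\{2,\dots,K\}$ and nonempty edge set $E$, and an integer $k\le K-1$. Let $M=K$, $T=8K^3|E|$ and $V_2(q)=4Kq$. Each type $\theta$ of bidder 1 has the curve $V_\theta(q)=4Kq+g_\theta(q)$, where $g_\theta(0)=0$ and the other values are as follows.

| Type $\theta$ | $g_\theta(1)$ | $g_\theta(q)$ for $q\ge2$ | Weight $\pi_\theta$ | Reference $r_\theta$ |
|---|---|---|---|---|
| base type | $T-2$ | $T-2q^2$ | $K$ | $T-2$ |
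| vertex $a$ | $T-2$ | $T-2q^2+\mathbf 1\{q=a\}$ | $1/(2a^2-3)$ | $T-2$ |
| edge $e$ | $T/2$ | $T-2q^2+\mathbf 1\{q\in e\}$ | $1/(4K^2\lvert E\rvert)$ | $T$ |

The prior is proportional to $\pi$. The term $-2q^2$ has second difference $-4$, and the indicators change this by at most $2$. Concavity at $q=1$ and $q=2$ follows directly from the table. Every increment of $g_\theta$ is at least $1-4K$. Thus all curves are concave and strictly increasing.

If type $\theta$ receives $x_\theta$ units, revenue is at most $4K^2+g_\theta(x_\theta)$. Equality holds when bidder 2 receives the remaining units and both bidders pay their values. Define
$$\Lambda=\sum_\theta\pi_\theta\big(r_\theta-g_\theta(x_\theta)\big),$$
a sum of nonnegative terms. Expected revenue is at most
$$\frac{\sum_\theta\pi_\theta(4K^2+r_\theta)-\Lambda}{\sum_\theta\pi_\theta}.\tag{4}$$
We show that a vertex cover of size at most $k$ yields a mechanism attaining (4) with $\Lambda\le k+\frac12$, and that any mechanism with $\Lambda\le k+\frac12$ yields such a cover.

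**From a Cover to a Mechanism.** Let $C$ be a vertex cover with $|C|\le k$. Give bidder 1 the largest quantity $a\in C$ with $\hat V_1(a)\ge V_a(a)$, where $V_a$ is the curve of vertex type $a$. If there is no such $a$, give her one unit. Give bidder 2 the remaining units, and charge both bidders their reported values.

Bidder 1 can win more only by reporting, and paying, more than her value for the larger quantity. Bidder 2 cannot affect her own quantity. The mechanism is therefore ex post truthful, and it attains (4).

Each vertex type in $C$ contributes $1$ to $\Lambda$. The other vertex types and the base type contribute $0$. Each edge type receives a quantity equal to one of its endpoints, so the edge types contribute at most $\frac12$ in total.

**From a Mechanism to a Cover.** Every ex post truthful mechanism satisfies
$$g_\theta(x_{\theta'})\ge g_{\theta'}(x_{\theta'})\ \Longrightarrow\ x_\theta\ge x_{\theta'},\tag{5}$$
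because the premise implies that $\theta$ can afford the outcome of $\theta'$.

Suppose $\Lambda\le k+\frac12$, so that $\Lambda<K$. The base type must receive one unit, and each edge type must receive at least two. Otherwise a single term of $\Lambda$ would be at least $K$.

Let edge $e$ receive $a\ge2$ units. If $a\notin e$, then (5) gives the base type at least $a$ units, a contradiction. Thus $a\in e$. By (5), vertex type $a$ receives at least $a$ units and so contributes at least $1$ to $\Lambda$. The quantities assigned to the edge types therefore form a vertex cover of size at most $k$.

The instance has polynomial size, and vertex cover is NP-hard. ∎

### A.5 Proof of Theorem 7.2

**The Auction.** Let $\Omega$ consist of the pairs $(V,q)$, where $V$ is a nondecreasing curve and $q\in[M]$. Order it coordinatewise in $(V,-q)$. For bidder $i$, define
$$\nu_i(A\times\{q\})=\Pr[V_i\in A,\ D_i\ge q].$$
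Apply Lemma 2 to the single function $f(V,q)=v_q$, with $g(V,q)=V(M)$. This gives a function $\psi_i(V,q)$ that is nondecreasing in $V$ and nonincreasing in $q$.

A reported type $(\hat V,\hat D)$ generates the bids $\psi_i(\hat V,q)$ for $q\le\hat D$. Allocation and payments follow Definition 3. In this proof, $\mathrm{Top}_k$ refers to the bids generated by truthful reports.

**Incentives.** As in Theorem 3.1, a UF report satisfies $\hat V(q)\le V(q)$ for all $q\le\hat D$. Since $\hat V$ is constant from $\hat D$ onward, $\hat V\le V$. Each bid with $q\le\min\{D,\hat D\}$ is therefore no higher than its truthful counterpart. By Lemma 1, the true report maximizes $\min\{x,D\}$ among UF reports.

**Upper Bound.** Fix an ordinal equilibrium of any mechanism. For $q\le D$, let $a_i(V,q)$ be the probability that type $(V,D)$ wins at least $q$ units. Such a type can imitate any type with a weakly lower curve. Hence $a_i$ does not depend on the choice of $D\ge q$, and it is nondecreasing on a Borel set of full $\nu_i$-measure. Since $v_q=0$ for $q>D$, Lemma 3 bounds revenue by
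$$\sum_i\int fa_i\,d\nu_i\le\sum_i\int\psi_ia_i\,d\nu_i\le\mathbb E[\mathrm{Top}_K].$$

**Lower Bound.** Let $k=K-M+1$. Call a bid *secure* if fewer than $k$ bids of other bidders rank above it. At most $(k-1)+(M-1)=K-1$ bids rank above a secure bid, so it wins. Each of the $k$ highest bids is secure.

By independence, the probability that a bid of bidder $i$ is secure is a nondecreasing function $h_i$ of its score, and this function is the same for every $q$. Since $f\ge0$, revenue is at least
$$\sum_i\int f\,h_i(\psi_i)\,d\nu_i\overset{\text{(I2)}}{=}\sum_i\int\psi_i\,h_i(\psi_i)\,d\nu_i\ge\mathbb E[\mathrm{Top}_k]\ge\frac kK\,\mathbb E[\mathrm{Top}_K].$$
Together with the upper bound, this proves the theorem. ∎
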